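# RANDOM BRACKETS AND A CONVERSE TO OSSIANDER'S THEOREM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – The bracketing proof of Ossiander's functional central limit theorem needs little more from the observations than Bernstein's inequality. This paper determines the classes for which that inequality is enough. Fix a probability $P$ on a standard Borel space and a countable class with a square integrable envelope. Ask for the functional limit theorem along every stationary ergodic sequence with marginal $P$ that satisfies Bernstein's inequality and the finite-dimensional central limit theorem. A class of sets has this property if and only if it is pregaussian and $\delta^2\log N^*(\delta)\to0$. Here $N^*$ counts *random* brackets, which need only be correct at each point with probability one half. For classes of functions, with a weak-$\mathcal L^2$ form of $N^*$, Ossiander's integral condition is sufficient and entropy $o(\delta^{-2})$ is necessary. Brackets that hold on average give an exact criterion for such classes. The converses are false for nonrandom brackets.

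MSC: primary 60F17; secondary 60E15, 60G10

## 1. Introduction

Of the standard methods for controlling an empirical process, bracketing is the one that copes best with dependence. Pollard [15] explained why: the probability model enters the argument only through an exponential bound for one function at a time. Everything else is subadditivity, truncation, and the positivity of the empirical measure.

His analysis invites a question in the opposite direction. Bracketing conditions are far from necessary for independent observations. Are they necessary when the exponential bound is all that we know? Or could a cleverer method extract more from the same information? I will show that, once the brackets are allowed to be random, no method can extract more.

Throughout, $P$ is a probability measure on a standard Borel space $\mathcal X$, and $\|\cdot\|$ is the $\mathcal L^2(P)$ norm. The class $\mathcal F$ is countable and has an envelope $F$ with $\|F\|<\infty$. For random elements $\xi_1,\dots,\xi_n$, each with distribution $P$, put $\mathcal S_ng:=\sum_{i\le n}(g(\xi_i)-Pg)$ and $\nu_n:=\mathcal S_n/\sqrt n$.

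*Remark.* – As in [15], the symbol $\mathbb P$ serves for both probability and expectation, and a set stands for its indicator function. Inequalities between functions on $\mathcal X$ need only hold almost everywhere. The letter $C$ denotes a universal constant, which may change from line to line.

Call $\xi_1,\dots,\xi_n$ a *Bernstein sample*, with constant $K\ge1$, if each $\xi_i$ has distribution $P$ and

$$\mathbb P\bigl\{|\mathcal S_ng|>K\bigl(\sqrt{nt}\,\|g\|+t\sup|g|\bigr)\bigr\}\le2e^{-t}\qquad\text{for all bounded }g\text{ and all }t>0.\tag{1}$$

A *Bernstein sequence* satisfies (1) for all $n$ with one constant. Independent sequences qualify, as do stationary Markov chains with an absolute spectral gap [11]. By a functional central limit theorem (fCLT) I mean convergence in distribution of $\nu_n$, in $\ell^\infty(\mathcal F)$, to a tight Gaussian limit. The class is *pregaussian* if the $P$-Brownian bridge has a tight version in $\ell^\infty(\mathcal F)$.

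DEFINITION 1. – *Call $\mathcal F$ Bernstein–Donsker if the fCLT holds for every stationary ergodic Bernstein sequence for which $\nu_ng$ has a centered normal limit for each $g\in\mathcal L^2(P)$.*

An ordinary bracketing consists of two maps $A$ and $B$, with finite ranges, such that $|f-Af|\le Bf$. The following relaxation allows $B$ to make mistakes.

DEFINITION 2. – *A random bracketing of size $N$, for a finite class, consists of a nonrandom map $A$ and a (jointly measurable) random map $B$ from the class to functions on $\mathcal X$. The map $A$ and each realization of $B$ take at most $N$ values, and*

$$\mathbb P\{|f(x)-Af(x)|\le Bf(x)\}\ge\tfrac12\qquad\text{for each }f\text{ and almost all }x.$$

*Let $N^*(\delta)$ be the smallest $N$ such that each finite subclass of $\mathcal F$ has a random bracketing of size $N$ with $\|f-Af\|\le\delta$ and $\|Bf\|\le\delta$ always.*

*Let $N^*_w(\delta)$ be the smallest $N$ such that, for each $t>0$, each finite subclass has a random bracketing of size $N$ with $\|f-Af\|\le\delta$ and $P\{Bf>t\}\le\delta^2/t^2$ always.*

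If $N_2$ denotes the usual $\mathcal L^2(P)$ bracketing number then $N_w^*\le N^*\le N_2$.

THEOREM 3. – *A countable class of sets is Bernstein–Donsker if and only if it is pregaussian and $\delta^2\log N^*(\delta)\to0$ as $\delta\to0$.*

THEOREM 4. – *Let $\mathcal F$ be a countable class of functions with a square integrable envelope.*

(a) *If $\int_0^1\sqrt{\log N_w^*(\delta)}\,d\delta<\infty$ then $\mathcal F$ is Bernstein–Donsker.*

(b) *If $\mathcal F$ is Bernstein–Donsker then it is pregaussian and $\delta^2\log N_w^*(\delta)\to0$.*

Part (a) contains the theorem of Ossiander [13]. Part (b) stands to it as Sudakov's minoration stands to Dudley's entropy bound. The gap between the two parts is closed by Theorem 6, which gives an exact criterion in terms of brackets that hold on average. The same ideas give two-sided maximal inequalities at a fixed sample size (Corollaries 10 and 13).

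Most of the work goes into the converses. Section 2 shows that a class without good brackets detects some random perturbation of $P$ that no single function can detect. Section 3 combines infinitely many such perturbations into one stationary sequence, by a recursion that does not degrade the constant in (1). Section 4 converts brackets that hold on average into random brackets. Section 5 proves sufficiency. Section 6 shows by examples that $N^*$ cannot be replaced by $N_2$, and that the entropy condition in Theorem 3 does not follow from the fCLT for independent observations.

## 2. Brackets that hold on average

Write $D(\rho\|\mu)$ for relative entropy. For finitely supported $\mu$ we will need the variational formula

$$\log\int e^{h}\,d\mu=\max_\rho\Bigl(\int h\,d\rho-D(\rho\|\mu)\Bigr).\tag{2}$$

DEFINITION 5. – *For a finite class $\mathcal R$ of bounded functions, let $\Gamma_n(\mathcal R)$ be the infimum of those $s>0$ with the following property. There is a probability $\mu$ on a finite set of functions $g$ with $|g|\le s$, and for each $r\in\mathcal R$ there is a probability $\rho_r$, with mean $u_r:=\int g\,d\rho_r$, such that*

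$$r\le u_r,\qquad nP(u_r-r)\le s,\qquad\int nPg^2\,d\rho_r\le s^2,\qquad D(\rho_r\|\mu)\le1.$$

*For an infinite class take the supremum over finite subclasses.*

Thus $r$ has an upper bracket that is the expected value of a random function carrying one unit of information. The functional $\Gamma_n$ is positively homogeneous. It changes by at most $2n\varepsilon$ if each $r$ is changed uniformly by at most $\varepsilon$, as one sees by adding $\varepsilon$ to each $g$.

Because $\|F\|<\infty$, there are constants $M_n=o(\sqrt n)$ for which $nP\{F>M_n\}\to0$ and $\sqrt n\,PF\{F>M_n\}\to0$. Fix any such sequence and define

$$\mathcal R_n(\delta):=\bigl\{(f-f')\{F\le M_n\}:\ f,f'\in\mathcal F,\ \|f-f'\|\le\delta\bigr\}.$$

The truncation is harmless. Whatever the dependence,

$$\mathbb P\sup_{f,f'}\bigl|\mathcal S_n\bigl((f-f')\{F>M_n\}\bigr)\bigr|\le4nPF\{F>M_n\}=o(\sqrt n).\tag{3}$$

THEOREM 6. – *For a countable $\mathcal F$ with a square integrable envelope, the following are equivalent.*

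(i) *$\mathcal F$ is Bernstein–Donsker.*

(ii) *$\mathcal F$ is totally bounded and $\lim_{\delta\to0}\limsup_n\Gamma_n(\mathcal R_n(\delta))/\sqrt n=0$.*

(iii) *$\mathcal F$ is totally bounded and, for every triangular array of Bernstein samples with a common constant,*
$$\lim_{\delta\to0}\limsup_n\ \mathbb P\sup_{\|f-f'\|\le\delta}|\nu_n(f-f')|=0.$$

That (iii) implies (i) is standard [17, Section 1.5]. That (ii) implies (iii) follows from (3), the symmetry of $\mathcal R_n(\delta)$, and the next lemma.

LEMMA 7. – *For each Bernstein sample and each finite $\mathcal R$, $\ \mathbb P\max_{\mathcal R}\mathcal S_nr\le11K\,\Gamma_n(\mathcal R)$.*

*Proof.* – Take $s$, $\mu$ and $\rho_r$ as in Definition 5, and put $h(g):=\mathcal S_ng/(3Ks)-nPg^2/s^2$. From (1) we get $\mathbb P\{h(g)>t/2\}\le2e^{-t}$, whence $\mathbb Pe^{h(g)}\le3$. By positivity and (2),

$$\mathcal S_nr\le\mathcal S_nu_r+s\le3Ks\Bigl(2+\log\int e^{h}\,d\mu\Bigr)+s.$$

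The bound does not depend on $r$. Take expectations and use Jensen's inequality. □

The remaining implication needs a supply of bad samples. All partitions below are finite and measurable, and null cells are ignored. Let $\mathcal B$ be a refinement of $\mathcal A$. Write $\mathcal Q$ for the compact convex set of probability measures that agree with $P$ on $\mathcal A$ and have a $\mathcal B$-measurable density with respect to $P$. A *perturbation of order $n$* is a random element $Q$ of $\mathcal Q$ for which

$$\mathbb P\exp\bigl(n(Q-P)g\bigr)\le\exp(nPg^2)\qquad\text{whenever }|g|\le1.\tag{4}$$

It suffices to check (4) for $\mathcal B$-measurable $g$. Scaling $g$ towards zero shows that $Q$ has expected value $P$. By Jensen's inequality, $Q$ is also a perturbation of every smaller order.

LEMMA 8. – *Let $p$ be the smallest probability of a cell of $\mathcal A$, and let $n\ge4/p^2$. Let $\mathcal R$ be a finite class of $\mathcal B$-measurable functions, each with $|r|\le s$ and $\sqrt n\,\|r\|\le ps$. Then either $\Gamma_n(\mathcal R)\le132s$ or there is a perturbation of order $n$ for which*

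$$\mathbb P\{\max\nolimits_{\mathcal R}n(Q-P)r>s\}\ge\tfrac14.$$

*Proof.* – Rescale $\mathcal R$ so that $s=1/12$. Suppose that no such perturbation exists. We must show that $\Gamma_n(\mathcal R)\le11$.

*Separation.* Define continuous functions on $\mathcal Q$ by

$$Z(Q):=\max_{\mathcal R}n(Q-P)r,\qquad\phi:=1\wedge(Z/s-1)^+,\qquad e_g(Q):=e^{n(Q-P)g-nPg^2}-1,$$

where $g$ is $\mathcal B$-measurable and $|g|\le1$. Consider the convex set of functions $\phi-\frac14-\int e_g\,d\lambda$, with $\lambda$ a nonnegative measure of finite support.

Some member of this set is strictly negative everywhere. If not, the Hahn–Banach theorem would separate the set from the open cone of strictly negative functions. That would give a probability $\pi$ on $\mathcal Q$ under which every member has a nonnegative integral. We would then have $\pi e_g\le0$ for all $g$, and $\pi\{Z>s\}\ge\pi\phi\ge\frac14$, contrary to our supposition.

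Fix a $\lambda$ that gives a strictly negative function. Because $e_0=0$, we may add mass at $g=0$ to make the total mass a positive integer $L$. Put $\mu:=\lambda/L$ and

$$\Phi(Q):=L\log\int e^{n(Q-P)g-nPg^2}\,d\mu\ \ge\ L\log\Bigl(1+\frac{\phi(Q)-1/4}{L}\Bigr)\ \ge\ \log\bigl(\tfrac34+\phi(Q)\bigr).$$

Thus $\Phi\ge-\frac13$ everywhere, and $\Phi\ge\frac12$ where $Z\ge2s$. Also $\Phi$ is convex, with $\Phi(P)\le0$.

If $Z(Q)\ge2s$, put $\theta:=2s/Z(Q)$. Then $\frac12\le\Phi(P+\theta(Q-P))\le\theta\Phi(Q)$, so that $Z(Q)\le\Phi(Q)/3$. If $Z(Q)<2s=\frac16$, use $\Phi\ge-\frac13$ instead. In both cases $Z\le\Phi+\frac12$.

*An upper bracket.* Fix $r$. Expand $\Phi$ by (2) and apply the minimax theorem to the resulting expression, which is linear in $Q$ and convex in $\rho$. We get a single $\rho$ for which

$$n(Q-P)(r-u)+L\,D(\rho\|\mu)+L\int nPg^2\,d\rho\le\tfrac12\qquad\text{for all }Q\in\mathcal Q.\tag{5}$$

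Here $u:=L\int g^\circ\,d\rho$, with $g^\circ:=g-P(g\mid\mathcal A)$. The centering does not affect $(Q-P)g$.

Put $v:=L\int(g^\circ)^2\,d\rho$. The choice $Q=P$ gives $L\,D(\rho\|\mu)\le\frac12$ and $nPv\le\frac12$.

Let $c$ be the $\mathcal A$-measurable function whose value $c_A$ on the cell $A$ is the maximum there of $r-u$. Then $d:=u+c-r\ge0$. Choosing $Q$ to concentrate where the maxima are achieved, we deduce from (5) that $nPd\le\frac12$. Moreover $c=P(r+d\mid\mathcal A)$, so

$$\sqrt n\sum_A|c_A|\le\frac{\sqrt n}{p}\Bigl(\|r\|+\frac1{2n}\Bigr)\le\frac13 .$$

In particular, $y:=r-c$ satisfies $|y|\le1$ and $\sqrt n\,\|y\|\le1$.

*Truncation.* We have no control over $L$, so the functions $Lg^\circ$ may be too large for Definition 5. Instead, draw $g_1,\dots,g_L$ independently from $\rho$. Independently, let $\sigma$ be the function whose values on the cells $A$ are independent signs with expectations $\sqrt n\,c_A$. Let $\psi$ denote projection of the real line onto $[-2,2]$. Define

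$$Y:=\sum_ig_i^\circ,\qquad V:=\sum_i(g_i^\circ)^2,\qquad h:=\psi(Y)+2(V\wedge4)+\sigma/\sqrt n .$$

Then $|h|\le11$. Take $\rho_r$ as the distribution of $h$. As reference measure take the distribution that $h$ would have if the $g_i$ came from $\mu$ and the signs were fair. That measure does not depend on $r$, and the relative entropy is at most $\frac12+n\sum_Ac_A^2\le1$.

Now work at a fixed point of $\mathcal X$. The variable $Y-d$ has mean $y$ and variance at most $v$. Because $|\psi(z)-z|\le(z-y)^2/4$ for all real $z$,

$$|\mathbb P\psi(Y-d)-y|\le(v/4)\wedge3\le v\wedge4.$$

The term in $V$ pays for this bias. Indeed $|g_i^\circ|\le2$, so

$$\mathbb P\bigl(1\wedge V/4\bigr)\ge1-\prod_i\mathbb P\bigl(1-(g_i^\circ)^2/4\bigr)\ge1-e^{-v/4}\ge\tfrac12(1\wedge v/4),$$

which says that $2\,\mathbb P(V\wedge4)\ge v\wedge4$. We also have $0\le\psi(Y)-\psi(Y-d)\le d\wedge4$. Consequently

$$0\le\mathbb Ph-r\le d+9v/4,\qquad\text{and hence}\qquad nP(\mathbb Ph-r)\le2.$$

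Finally, $|h|\le|y|+|Y-u|+2\sqrt d+4\sqrt V+n^{-1/2}$, which gives $(\mathbb P\,nPh^2)^{1/2}\le7$. All the requirements of Definition 5 hold at level $11$. □

## 3. Stationary sequences

Simply adding perturbations at infinitely many scales would destroy both positivity and the bound (1). The remedy is to let each perturbation act only within the cells that its predecessors have selected. The inequality that survives this operation is

$$\mathbb P\prod_{i\le m}\bigl(1+v_i(\xi_i)\bigr)\le\exp\sum_{i\le m}\bigl(Pv_i+Pv_i^2\bigr)\qquad\text{whenever all }|v_i|\le\tfrac16.\tag{6}$$

It holds for independent observations from $P$, and it is preserved by concatenation of independent samples. Taking each $v_i$ equal to $e^g-1$ or to zero, we get

$$\mathbb P\exp(\mathcal S_ng)\le\exp(2nPg^2)\qquad\text{for }|g|\le\tfrac17,\tag{7}$$

for any $n$ of the observations. In turn (7) implies (1) with $K=7$, and it implies $\mathbb P(\nu_ng)^2\le4\|g\|^2$ for all $g\in\mathcal L^2(P)$.

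LEMMA 9. – *Suppose $\zeta_1,\dots,\zeta_m$ have marginals $P$ and satisfy* (6). *Let $Q$ be an independent perturbation of order $m$, where $mPA\ge3$ for each cell $A$ of $\mathcal A$. Put $Q':=(2P+Q)/3$. Given $Q$ and the $\zeta$'s, draw the $\xi_i$ independently, with $\xi_i$ distributed as $Q'$ conditioned on the cell of $\mathcal A$ that contains $\zeta_i$. Then $\xi_1,\dots,\xi_m$ have marginals $P$ and satisfy* (6).

*Proof.* – Given $Q$, each $\xi_i$ has distribution $Q'$, whose expected value is $P$.

Write $\bar v_i:=P(v_i\mid\mathcal A)$ and $w_i:=v_i-\bar v_i$, and define $e_i$ by $Q'(v_i\mid\mathcal A)=\bar v_i+e_i$. Note that $|\bar v_i+e_i|\le\frac16$. Integrate out the $\xi$'s, then apply (6) to the $\zeta$'s with $Q$ held fixed. The left-hand side of (6) is thereby bounded by

$$\exp\Bigl(\sum_iPv_i+P\bar v_i^2\Bigr)\ \mathbb P\exp\sum_iT_i,\qquad\text{where }T_i:=P\bigl((1+2\bar v_i)e_i\bigr)+Pe_i^2.$$

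By Hölder's inequality and the equality $Pv_i^2=P\bar v_i^2+Pw_i^2$, it is enough to show that $\mathbb Pe^{mT_i}\le\exp(mPw_i^2)$.

Drop the subscript. For each cell put $Y_A:=m(Q'-P)(wA)=m\,e_A\,PA$, where $e_A$ is the value of $e$ on $A$. Both $|e_A|\le\frac13$ and $|e_A|\le|Y_A|/3$ hold. Thus

$$mPe^2=\sum_A|e_AY_A|\le\tfrac13\sum_A\bigl(|Y_A|\wedge Y_A^2\bigr)\le\sum_A\log\cosh Y_A .$$

It follows that $e^{mT}$ is at most the average, over all $\mathcal A$-measurable functions $\sigma$ with values $\pm1$, of

$$\exp\bigl(m(Q-P)g_\sigma\bigr),\qquad\text{where }g_\sigma:=(1+2\bar v+\sigma)w/3 .$$

Because $|g_\sigma|\le|w|\le1$, inequality (4) completes the proof. □

Already we have a converse to Lemma 7. For a countable class $\mathcal R$, write $\mathfrak M_n(\mathcal R)$ for the supremum of $\mathbb P\sup_{\mathcal R}|\mathcal S_nr|$ over all Bernstein samples with $K=7$.

COROLLARY 10. – *If $\mathcal R=-\mathcal R$ is countable and uniformly bounded, and $n\ge4$, then*

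$$\mathfrak M_n(\mathcal R)/77\le\Gamma_n(\mathcal R)\le132\max\Bigl(12\,\mathfrak M_n(\mathcal R),\ \sup_{r,x}|r(x)|,\ \sqrt n\sup_r\|r\|\Bigr).$$

*Proof.* – The first inequality is Lemma 7. For the second we may assume that $\mathcal R$ is finite and, by rounding towards zero on an arbitrarily fine grid, that it consists of simple functions. Apply Lemma 8 with $\mathcal A$ trivial and $s$ any number larger than the displayed maximum. If the perturbation existed, Lemma 9 would give a Bernstein sample with $\mathbb P\max\mathcal S_nr\ge\mathbb P\max n(Q'-P)r\ge s/12$, which is impossible. □

*Proof that* (i) *implies* (ii) *in Theorem* 6. – The fCLT for independent observations makes $\mathcal F$ totally bounded. Suppose that the limit in (ii) exceeds some $\eta>0$. We will construct a sequence for which the fCLT fails.

*Choice of scales.* Start with $\mathcal A_0$ trivial and $m_0=1$. Given $\mathcal A_{k-1}$, with smallest cell probability $p$, and given $m_{k-1}$, put $\delta:=\min(1/k,\,p\eta/132)$. Choose $n\ge\max(k,\,8/p^2,\,4m_{k-1})$ such that, with $s:=\eta\sqrt n/132$,

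$$\Gamma_n(\mathcal R_n(\delta))>132s\qquad\text{and}\qquad8m_{k-1}M_n\le s/48.$$

Round a suitable finite subclass of $\mathcal R_n(\delta)$ towards zero, with error at most $s/(96n)$, to get a class $\mathcal R^k$ of simple functions with $\Gamma_n(\mathcal R^k)>132s$.

Let $\mathcal A_k$ be a refinement of $\mathcal A_{k-1}$ that makes measurable both $\mathcal R^k$ and the $k$th member of a fixed sequence of sets generating the Borel sigma-field. Lemma 8, for the pair $\mathcal A_{k-1},\mathcal A_k$, provides a perturbation $Q_k$ of order $n$. Let $m_k$ be a multiple of $2m_{k-1}$ in the range $[n/2,n]$.

*Construction.* Choose random phases $U_k$, uniform modulo $m_k$, with $U_k\equiv U_{k-1}$ modulo $m_{k-1}$. Call the intervals $(U_k+jm_k,\,U_k+(j+1)m_k]$ the $k$-blocks. Let $\{\xi^0_i:i\in\mathbb Z\}$ be independent observations from $P$. Obtain $\xi^k$ from $\xi^{k-1}$ by applying Lemma 9 separately on each $k$-block, with an independent copy of $Q_k$.

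Given the phases, the $k$-blocks of $\xi^k$ are independent and identically distributed, and they satisfy (6). Because the phase is uniform, $\xi^k$ is stationary and ergodic.

Later stages never move $\xi_i^k$ out of its $\mathcal A_k$-cell. The nested sequence of cells selected at time $i$ therefore has the same distribution as the sequence of cells containing an observation from $P$. The map from a point to its sequence of cells is a Borel injection, so it has a Borel image and a measurable inverse. Hence the selected cells almost surely determine a point $\xi_i$, with distribution $P$.

For $\mathcal A_k$-measurable $g$ we have $g(\xi_i)=g(\xi_i^k)$. Approximation by such functions shows that $\{\xi_i\}$ is stationary and ergodic, and that it satisfies (7). For $\mathcal A_k$-measurable $g$, the central limit theorem for independent blocks gives $\nu_ng$ a centered normal limit. The bound $\mathbb P(\nu_ng)^2\le4\|g\|^2$ extends the conclusion to all of $\mathcal L^2(P)$. The sequence is therefore one of those covered by Definition 1.

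*Failure of equicontinuity.* We need an elementary fact. If $W$ is a sum of independent centered variables, each bounded in absolute value by $b$, then

$$\mathbb P\{W\ge-2b\}\ge1/16.\tag{8}$$

When the standard deviation $\tau$ of $W$ is at most $b$, Chebyshev's inequality suffices. Otherwise $\mathbb PW^4\le4\tau^4$. Hölder's inequality then gives $\mathbb PW^+\ge\tau/4$, and the Cauchy–Schwarz inequality gives $\mathbb P\{W>0\}\ge1/16$.

Return to the $n$ and $s$ of stage $k$, and put $n':=m_k/2\ge n/4$. With probability at least $\frac12$, the times $1,\dots,n'$ lie in one $k$-block. With conditional probability at least $\frac14$, the copy $Q$ of $Q_k$ for that block has $n(Q-P)r>s$ for some $r\in\mathcal R^k$.

Condition on the phases and on such a $Q$. Then $\mathcal S_{n'}r$ has expected value $n'(Q-P)r/3\ge s/12$. It is a sum of independent contributions from $(k-1)$-blocks, each within $b:=4m_{k-1}M_n$ of its mean. Apply (8), undo the rounding, and remove the truncation by (3), to conclude that

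$$\mathbb P\Bigl\{\sup_{\|f-f'\|\le1/k}|\mathcal S_{n'}(f-f')|\ge s/48\Bigr\}\ge\frac1{128}-o(1)\qquad\text{as }k\to\infty .$$

Because $s\ge\eta\sqrt{n'}/132$, stochastic equicontinuity for $\|\cdot\|$ fails. A fCLT would imply equicontinuity for the standard deviation metric of the limit [17, Example 1.5.10]. That metric is at most $2\|\cdot\|$, so there is no fCLT. □

## 4. From averages to random brackets

Say that a family of sets $\{E_r\}$ has a *random cover* of size $N$ and measure $w$ if there are random sets $U_r$ such that:

- each realization of $r\mapsto U_r$ takes at most $N$ values;
- $PU_r\le w$ always;
- $\mathbb P\{x\in U_r\}\ge\frac12$ for almost all $x$ in $E_r$.

LEMMA 11. – *Let $\mathcal R=-\mathcal R$ be finite, with $\Gamma_n(\mathcal R)<s$ and $\|r\|\le\varepsilon$ for each $r$. If $0<t\le s$, the sets $\{|r|>t\}$ have a random cover of size at most $\exp(C_1s/t)$ and measure*

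$$C_1\Bigl(\frac{\varepsilon^2}{t^2}+\frac{s}{nt}\Bigr),$$

*where $C_1$ is a universal constant.*

*Proof.* – It suffices to cover the sets $\{r>t\}$, for we may then take the union of the covers for $r$ and $-r$.

Put $m:=\lceil40s/t\rceil$. Draw $g_1,\dots,g_m$ independently from $\rho_r$ and write $\bar g$ for their average. Define

$$T:=\sum_ig_i^2/s^2,\qquad U:=\{\bar g>t/2\}\cup\{T>1\},\qquad v:=m^{-1}\int g^2\,d\rho_r .$$

Consider a point at which $r>t$, so that $u_r>t$. If $v\le t^2/64$ there, Chebyshev's inequality gives $\mathbb P\{\bar g\le t/2\}\le1/16$. Otherwise $T$ has mean $m^2v/s^2\ge25$, and its variance is no larger than its mean, so $\mathbb P\{T\le1\}\le1/16$. Either way the point belongs to $U$ with probability at least $15/16$.

Where $\bar g>t/2$, one of $r$, $u_r-r$ and $\bar g-u_r$ exceeds $t/6$. Because $Pv\le s^2/(nm)$,

$$\mathbb P(PU)\le\frac{36\varepsilon^2}{t^2}+\frac{6s}{nt}+\frac{36Pv}{t^2}+\frac mn\le\frac{36\varepsilon^2}{t^2}+\frac{48s}{nt}=:w .$$

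It remains to trade information for cardinality. Let $\kappa_r$ be the distribution of $U$, and let $\kappa$ be its distribution when the $g_i$ come from $\mu$. Then $D(\kappa_r\|\kappa)\le m$, so the density $\ell_r:=d\kappa_r/d\kappa$ satisfies $\kappa_r(\log\ell_r)^+\le2m$. Call a set *good for $r$* if it has measure at most $16w$ and $\ell_r\le e^{32m}$ at that set. The good sets have $\kappa_r$-probability at least $7/8$.

Draw one list of $\lceil4e^{32m}\rceil$ independent sets from $\kappa$. For each $r$, run through the list, accepting each good set with probability $\ell_re^{-32m}$. Let $U_r$ be the first set accepted, or the empty set if there is none.

Some set is accepted with probability at least $1-e^{-7/2}\ge15/16$. In that case $U_r$ has the distribution $\kappa_r$ conditioned on being good. Each point of $\{r>t\}$ is therefore covered with probability at least $\frac{15}{16}\bigl(\frac{15}{16}-\frac18\bigr)>\frac12$. □

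*Proof of Theorem* 4(b) *and of necessity in Theorem* 3. – The fCLT for independent observations makes $\mathcal F$ pregaussian. By Sudakov's theorem [12, Corollary 3.19], there are maps $A:\mathcal F\to\mathcal F$ with $\|f-Af\|\le\varepsilon$ that take only $\exp(o(\varepsilon^{-2}))$ values. Use $\varepsilon:=\delta/\sqrt{2C_1+1}$.

Fix $\eta>0$. Theorem 6 gives $\delta_0$ and $n_0$ such that $\Gamma_n(\mathcal R_n(\delta_0))<\eta\sqrt n$ for all $n\ge n_0$. Suppose $\delta$ is so small that $\varepsilon\le\min(\delta_0,\,\eta/\sqrt{n_0})$. We may assume that $P\{F>M_n\}\le1/n$ for $n\ge n_0$.

For $t\le\delta$, the choice $Bf:=2F$ meets the requirements for $N_w^*$. For $t>\delta$, match the sample size to the threshold by putting

$$n:=\lceil(\eta t/\varepsilon^2)^2\rceil\ge n_0,\qquad s:=\eta\sqrt n .$$

Then

$$1\le\frac st\le\frac{2\eta^2}{\varepsilon^2}\qquad\text{and}\qquad\frac1n\le\frac s{nt}\le\frac{\varepsilon^2}{t^2}.$$

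Apply Lemma 11 to the functions $\pm(f-Af)\{F\le M_n\}$, with $f$ in a finite subclass, and add $\{F>M_n\}$ to each covering set. The result is a random cover $\{U_f\}$ of the sets $\{|f-Af|>t\}$, with measure $\delta^2/t^2$ and size at most $\exp(2C_1\eta^2/\varepsilon^2)$. Take $Bf:=t+2F\,U_f$. The size bound does not depend on $t$ or on the subclass, and $\eta$ is arbitrary. Thus $\delta^2\log N_w^*(\delta)\to0$.

For a class of sets, use only $t=\frac12$ and take $Bf:=U_f$. Then $\|Bf\|\le2\delta$, so $\delta^2\log N^*(2\delta)\to0$. □

## 5. Adaptive truncation with random brackets

From (1), by a union bound and integration, we get the analogue of Lemma 3 of [15]. If each of $N$ functions satisfies $\|g\|\le\delta$ and $|g|\le\beta$, then

$$\mathbb P\max|\mathcal S_ng|\le CK\bigl(\delta\sqrt{n\log(2N)}+\beta\log(2N)\bigr).\tag{9}$$

Random brackets enter only through the following bound.

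LEMMA 12. – *If a finite family $\{E_f\}$ has a random cover of size $N$ and measure $w$ then, for each Bernstein sample,*

$$\mathbb P\max_f\Bigl(\sum_{i\le n}E_f(\xi_i)+nPE_f\Bigr)\le CK\bigl(nw+\log(2N)\bigr).$$

*Proof.* – Take the cover independent of the sample. The function $E_f$ is at most twice the average of $U_f$ over realizations of the cover. Move that average outside the maximum, then apply (9) to each realization, with $\delta^2=w$ and $\beta=1$. □

*Proof of Theorem* 4(a). – Finiteness of $N_w^*$ makes $\mathcal F$ totally bounded. We check (iii) of Theorem 6. The integral condition gives a decreasing positive sequence $\delta_k$, defined for large $k$, with $\log N_w^*(\delta_k)\le2^k$ and $\sum_k2^{k/2}\delta_k<\infty$. Put $t_k:=\sqrt n\,2^{-k/2}\delta_k$.

Fix a finite subclass and indices $j<m$. For $j\le k\le m$, let $A_k,B_k$ be a random bracketing for $\delta_k$ and $t_k$, with the argument $f$ understood. Projection onto $[-F,F]$ lets us assume that $|A_k|\le F$. Put $R_k:=f-A_k$ and $E_k:=\{|R_k|>t_k\}$. The sets $\{B_k>t_k\}$ form a random cover of the $E_k$, with measure $2^k/n$.

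The truncation cannot be driven by the $B_k$, which may be wrong, so we drive it by the approximations. At each point, let $\tau$ be the first $k$ in $[j,m)$ for which $|A_{k+1}-A_k|>2t_k$, with $\tau=m$ if there is none. Then

$$R_j=\sum_{j\le k<m}(A_{k+1}-A_k)\{\tau>k\}+R_\tau .$$

*Contribution of the links.* The $k$th summand ranges over at most $\exp(2^{k+2})$ functions, each bounded by $2t_k$ and with norm at most $2\delta_k$. By (9) it contributes at most $CK\sqrt n\,2^{k/2}\delta_k$ to $\mathbb P\max|\mathcal S_nR_j|$.

*Contribution of the remainder.* I claim that

$$|R_\tau|\le t_m+8\sum_{j<k\le m}t_{k-1}E_k+16F\{2F>t_j\}.$$

At a point in none of the $E_k$ we have $\tau=m$ and $|R_m|\le t_m$. Otherwise let $E_k$ be the first set that contains the point. If $k>j$ then $\tau\ge k-1$, and

$$|R_\tau|\le t_{k-1}+2\sum_{l\ge k-1}t_l\le8t_{k-1},$$

because $t_{l+1}\le t_l/\sqrt2$. If $k=j$ then $2F>t_j$ and $|R_\tau|\le|R_j|+7t_j\le16F$. The claim follows.

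Whenever $|g|\le b$ we have $|\mathcal S_ng|\le\sum_ib(\xi_i)+nPb$. By Lemma 12, the term in $E_k$ therefore contributes at most $CKt_{k-1}2^k$. The term in $F$ contributes $o(\sqrt n)$ for fixed $j$. The term in $t_m$ disappears as $m\to\infty$.

Finally, if $\|f-f'\|\le\delta_j$ then $A_jf-A_jf'$ is one of at most $\exp(2^{j+1})$ functions, each bounded by $2F$ and with norm at most $3\delta_j$. Restrict them to $\{2F\le t_j\}$, at a cost of $o(\sqrt n)$, and use (9) once more. All the bounds are uniform in the finite subclass, so

$$\limsup_n\ \mathbb P\sup_{\|f-f'\|\le\delta_j}|\nu_n(f-f')|\le CK\sum_{k\ge j}2^{k/2}\delta_k ,$$

which tends to zero as $j\to\infty$. □

For sets, one level of bracketing is enough. Let $Z$ be the isonormal Gaussian process on $\mathcal L^2(P)$. If $\mathcal G$ consists of $N$ functions bounded by $1$, including the zero function, then

$$\mathbb P\max_{\mathcal G}|\mathcal S_ng|\le CK\Bigl(\sqrt n\ \mathbb P\max_{\mathcal G}|Zg|+\log(2N)\Bigr).\tag{10}$$

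Indeed, under (1), generic chaining [16, Theorem 4.5.13] bounds the left-hand side by $CK(\sqrt n\,\gamma_2+\gamma_1)$, with $\gamma_2$ calculated for $\|\cdot\|$ and $\gamma_1$ for the uniform norm. The majorizing measure theorem [16, Theorem 2.10.1] gives $\gamma_2\le C\,\mathbb P\max|Zg|$. The bound $\gamma_1\le C\log(2N)$ is immediate from the definition.

*Proof of sufficiency in Theorem* 3. – A pregaussian class of sets is totally bounded, and

$$\omega(\varepsilon):=\mathbb P\sup_{\|f-f'\|\le\varepsilon}|Z(f-f')|\to0\qquad\text{as }\varepsilon\to0.$$

Take a random bracketing of size $N^*(\delta)$ for a finite subclass. Among the sets with a given value of $A$, choose one representative, and write $\pi f$ for the representative of $f$. Then $\|f-\pi f\|\le2\delta$ and

$$|f-\pi f|\le E_f+E_{\pi f},\qquad\text{where }E_f:=\{|f-Af|\ge\tfrac12\}.$$

The sets $\{Bf\ge\frac12\}$ form a random cover of the $E_f$, with measure $4\delta^2$. Apply Lemma 12 to $f-\pi f$, and (10) to the differences of representatives:

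$$\mathbb P\sup_{\|f-f'\|\le\varepsilon}|\mathcal S_n(f-f')|\le CK\Bigl(n\delta^2+\log(2N^*(\delta))+\sqrt n\,\omega(\varepsilon+4\delta)\Bigr).\tag{11}$$

Choose $\delta^2=\eta/\sqrt n$, so that the middle term is $o(\sqrt n)$. Divide by $\sqrt n$, let $n\to\infty$, then let $\eta$ and $\varepsilon$ tend to zero, to get (iii) of Theorem 6. □

The same tools identify the worst-case rate for classes of sets that are too large for a fCLT.

COROLLARY 13. – *For each countable class of sets and each $n\ge4$,*

$$\inf_{\delta>0}\bigl(n\delta^2+\log N^*(\delta)\bigr)\le C\bigl(\mathfrak M_n(\mathcal F)+\sqrt n\bigr).$$

*If $\log N^*(\delta)\asymp\delta^{-\alpha}$ as $\delta\to0$, with $\alpha>2$, then $\mathfrak M_n(\mathcal F)\asymp n^{\alpha/(\alpha+2)}$.*

*Proof.* – By Corollary 10, the class of all $\pm f$ and $f-f'$ has $\Gamma_n<s$, where $s:=C(\mathfrak M_n(\mathcal F)+\sqrt n)$.

If $\bar g$ is the average of $m:=\lceil s\rceil$ draws from $\rho_f$, the set $\{\bar g>\frac12\}$ differs from $f$ only where $u_f-f\ge\frac14$ or $|\bar g-u_f|\ge\frac14$. That region has expected measure at most $20s/n$. Among sets separated by more than $\varepsilon:=\sqrt{80s/n}$, the draws therefore identify $f$ with probability at least $\frac12$. They carry information at most $m$, so Fano's inequality allows at most $e^{Cs}$ such sets. Thus $\mathcal F$ has an $\varepsilon$-net of that size. Lemma 11, with $t=\frac12$, now gives $\log N^*(C\sqrt{s/n})\le Cs$, which is the first assertion.

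For the matching upper bound, argue as for (11) with $\delta=n^{-1/(\alpha+2)}$. Dudley's entropy integral bounds the Gaussian maximum over the representatives by a multiple of $\delta^{1-\alpha/2}$. □

## 6. Examples

*Nonrandom brackets are not necessary.* Let $\mathcal X$ be the disjoint union of cubes $\{0,1\}^{d_k}$, for $k\ge1$ and $d_k\ge5$, with mass $2^{-k}$ spread uniformly over the $k$th cube. Let $\mathcal F$ consist of the Hamming balls of radius $d_k/10$ in each cube.

For small $\delta$, put $m:=\lceil12\log(1/\delta)\rceil$ and $k_0:=\lceil\log_2\delta^{-2}\rceil$. One bracket handles all the cubes with $k>k_0$. If $k\le k_0$ and $d_k\le m$, let each ball approximate itself.

If $k\le k_0$ and $d_k>m$, each ball has measure at most $\delta^2$ by Hoeffding's inequality, and we take $Af=0$. Choose $m$ coordinates at random. Let $Bf$ be the set of points in the cube that differ from the center of $f$ in at most $m/5$ of those coordinates. Then $P(Bf)\le e^{-0.18m}\le\delta^2$. By Markov's inequality, each point of $f$ belongs to $Bf$ with probability at least $\frac12$.

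Thus $N^*(\delta)\le2+k_02^m$, which grows only polynomially in $1/\delta$. The class is Bernstein–Donsker whatever the $d_k$.

Now consider an ordinary bracketing of size $N$ with $\delta^2=2^{-k}/16$. Some bracket contains at least a fraction $1/N$ of the balls in the $k$th cube. Their union fills at most half of the cube. Their centers are at distance more than $d_k/10$ from the rest of the cube. By the bounded differences inequality, two subsets at such a distance have relative measures whose product is at most $e^{-d_k/100}$. Hence $\log(2N)\ge d_k/100$, and $N_2$ can be made to grow as fast as we please.

*A Donsker class need not be Bernstein–Donsker.* Following [18], replace the cubes by projective planes of orders $q_k\ge8$, and the balls by lines. The class has Vapnik–Chervonenkis dimension two, so the fCLT holds for independent observations.

Take a random bracketing of size $N$ with $\delta^2=2^{-k}/64$. The sets $\{Af>\frac12\}\cup\{Bf\ge\frac12\}$ form a random cover of size $N^2$ for the lines of the $k$th plane, and each fills at most a quarter of that plane. The fraction of a uniformly chosen line that lies in one fixed such set has mean at most $\frac14$ and variance at most $1/q_k$. Hence $\frac12\le\frac14+N/\sqrt{q_k}$. For rapidly growing $q_k$, the entropy condition of Theorem 3 fails.

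*Single-index classes.* Let $P$ live on $\ell^2$, with $Px_ix_j=0$ for $i\ne j$ and $Px_j^2\le j^{-a}$ for some $a>1$. For a $1$-Lipschitz function $\varphi$, let $f_w(x):=\varphi(\langle w,x\rangle)$, with $w$ in a countable subset of the unit ball.

Put $d:=\lceil\delta^{-2/a}\rceil$, and write $x'$ and $w'$ for the parts of $x$ and $w$ beyond coordinate $d$. A $\delta$-net for the first $d$ coordinates of $w$ gives an approximation with $|f_w-Af_w|\le\delta|x|+|\langle w',x'\rangle|$. The bound has norm $O(\delta)$.

With independent standard Gaussian sequences $\gamma_1,\dots,\gamma_d$, define

$$z(x):=d^{-1}\sum_{j\le d}\operatorname{sign}\langle\gamma_j,w'\rangle\,\langle\gamma_j,x'\rangle,\qquad Bf_w:=\delta|x|+2|z|+4|x'|/\sqrt d .$$

For $w'\ne0$, the variable $z(x)$ has mean $\sqrt{2/\pi}\,\langle w',x'\rangle/|w'|$ and variance at most $|x'|^2/d$. (If $w'=0$, take $z=0$.) The bracket is therefore correct with probability at least $\frac34$. Also $\mathbb P\|Bf_w\|^2=O(\delta^2)$. Replace $Bf_w$ by zero when its squared norm exceeds four times that expectation.

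Each realization depends on $w$ only through $d$ signs. Thus $\log N^*(\delta)=O(\delta^{-2/a}\log(1/\delta))$, and the class is Bernstein–Donsker for every $a>1$.

## 7. Some history

Dudley [7] proved a fCLT for classes of sets under a bracketing condition, and Ossiander [13] reached the integral condition for functions. Pollard [15] describes the origins of the truncation method. The weak $\mathcal L^2$ norm, and the combination of brackets with majorizing measures, are due to Andersen, Giné, Ossiander and Zinn [1]. The reduction of a pregaussian class to the single scale $\delta^2\approx n^{-1/2}$ comes from Giné and Zinn [9]. Section 5 adapts those arguments to random brackets, with a stopping rule of the kind used by Talagrand [16].

The earlier converses that I know are qualitative, or concern special classes. The Borisov–Durst theorem [8, Chapter 7] makes bracketing necessary for the class of all subsets of a countable set. Van Handel [18] showed, under regularity assumptions, that the universal Glivenko–Cantelli property forces finite bracketing numbers, and he discusses related results of Stute and Topsøe on setwise convergence. He also used a construction of Alon, Haussler and Welzl to show that no rate can be attached to his theorem. The second example in Section 6 is his, with the lower bound extended to random brackets.

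Several other ingredients have relatives elsewhere. Lemma 7 is a PAC-Bayesian bound; Audibert and Bousquet [2] connect such bounds with chaining. The separation in Lemma 8 resembles Pietsch's domination theorem [14] and the duality between limited independence and sandwiching polynomials [3]. Random lists of approximating functions appear in the theory of private learning [4]. The passage from information to cardinality by rejection sampling is a standard device [10]. The sketch by signs in the third example is that of Charikar [5].

The converses proved here concern the whole family of Bernstein sequences. I do not claim that the sequence of Section 3 is Markov or mixing, and a smaller family of models may well admit more classes. Nor do the results cover the inequality, with its different norm, that Doukhan, Massart and Rio [6] used for absolutely regular sequences.
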